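\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\fs}{f^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

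\title{Efficient Training of Multiclass Classifiers Has Breakdown Point Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust losses aim to recover the outlier-free model from corrupted labels. We ask what fraction of outliers an efficient training algorithm can withstand. We consider Massart noise, in which each sample becomes an outlier independently with probability $\lambda$ and then receives an arbitrary label. For every $\lambda<1/2$, minimizing a standard robust loss recovers the outlier-free classifier. With two classes, a linear classifier can also be trained to error $\lambda+\epsilon$ in polynomial time.
We first show that nothing of this guarantee survives with many classes. Assuming subexponential hardness of continuous learning with errors, for every $\lambda>0$ no polynomial-time algorithm can find a model, of any architecture, that is correct on even a $2\lambda$ fraction of the inputs. This holds although the clean data are linearly separable with an inverse-polynomial margin. Under exponential hardness, $K$ classes in dimension $d$ require time $d^{\Omega(\lambda\sqrt K/\log K)}$.
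Secondly, we prove an unconditional counterpart for statistical query algorithms.
Thirdly, we show that for these algorithms the guarantee $\lambda+\epsilon$ fails already with three classes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large training sets contain wrong labels, and the mistakes usually depend on the input. A common remedy is to pass the loss $f_i$ of each sample through a robust loss kernel $\sigma$ and solve
\begin{equation}
\label{eq:robust}
\underset{w}{\text{Minimize}}\quad \sum_i \sigma(f_i(w)).
\end{equation}
\citet{Talak25} show that many robust losses from computer vision and deep learning have this form. They use the duality of \citet{Black96} to train by reweighting, and they seek convergence to the outlier-free optimum without assuming a distribution for the outliers. They also suggest studying the \emph{breakdown point} \citep{Huber81} of training algorithms, and leave open how convergence depends on the outlier fraction $\lambda$.

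The answer depends on who chooses the outliers. If an adversary chooses which samples to corrupt, then training a binary linear classifier is intractable for every $\lambda>0$, under complexity assumptions \citep{Daniely16,Tiegel23}. The literature on noise-tolerant losses works in a milder setting, where the corrupted samples are selected at random. Allowing the selected samples to receive arbitrary labels gives the Massart model, also called bounded instance-dependent label noise \citep{Sloan88,Massart06}.

There are two reasons for optimism in this model. A suitable kernel makes the outlier-free classifier optimal for the population version of~\eqref{eq:robust}, for every $\lambda<1/2$ and any number of classes. Moreover, \citet{DGT19} resolved a long-standing problem by training a binary linear classifier to error $\lambda+\epsilon$ in polynomial time, for every input distribution. The known hardness results for Massart noise concern only errors below $\lambda$.

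It is therefore natural to expect that $1\%$ of wrong labels costs a few percent of accuracy, at least for a linear model. We show that this is false when there are many classes. With $\lambda=1\%$, no efficient algorithm can guarantee an accuracy of $2\%$.

\subsection{Contribution}
We prove the following for linear classifiers with $K$ classes in dimension $d$.
\begin{enumerate}
\item We reduce continuous learning with errors (CLWE) to reaching accuracy $2\lambda$ under a $\lambda$ fraction of randomly placed outliers (Theorem~\ref{thm:main}). Under subexponential hardness, this excludes polynomial time for every constant $\lambda>0$, even with $K\le(\log d)^{a}$ for any fixed $a>0$. With $K=d^{o(1)}$, it excludes polynomial time down to $\lambda=\exp(-(\log d)^{1-a})$. Under exponential hardness, it gives the lower bound $d^{\Omega(\lambda\sqrt K/\log K)}$ for constant $K$ (Corollary~\ref{cor:main}).
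\item We prove an unconditional version for statistical query algorithms. For every $\lambda$ and $C$, some constant number of classes forces complexity above $d^C$ (Theorem~\ref{thm:sq}).
\item We show that, for every $\lambda\in(0,1/2)$, no statistical query algorithm of complexity $\mathrm{poly}(d,1/\epsilon)$ reaches error $\lambda+\epsilon$ with three classes (Theorem~\ref{thm:three}).
\end{enumerate}
All our instances are solved in polynomial time by stochastic gradient descent when the labels are clean, or when the outliers follow a known confusion matrix. The hardness is caused by the freedom in the outliers' labels.

\subsection{Organization}
Section~\ref{sec:back} recalls what robust losses and known algorithms achieve, and Section~\ref{sec:prob} defines the problem. Sections~\ref{sec:amplify} and~\ref{sec:algo} build the hard training sets. Section~\ref{sec:theory} states the lower bounds. Section~\ref{sec:lit} covers related work and Section~\ref{sec:conclude} concludes. The proofs are in the appendices.

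\section{Background: Noise Tolerance and Efficient Training}
\label{sec:back}

Inputs $x$ lie in the unit ball of $\R^d$, and labels lie in $\{0,\dots,K-1\}$. The outlier-free classifier is $\fs(x)=\arg\max_j\ip{w^\ast_j}{x}$, with $\|w^\ast_j\|\le1$. It has \emph{margin} $\gamma$ if the largest score exceeds all others by at least $\gamma$, almost surely. The observed label $y$ satisfies
\begin{equation}
\label{eq:massart}
\PP(y\ne \fs(x)\mid x)\le\lambda\qquad\text{almost surely.}
\end{equation}
Equivalently, each sample is selected with probability $\lambda$, and a selected sample gets a label from an arbitrary distribution that may depend on $x$. Throughout, $0<\lambda<1/2$ and logarithms are natural.

\subsection{Noise-Tolerant Losses}
Applying the kernel $\sigma(r)=1-e^{-r}$ to the cross-entropy gives the mean absolute error of \citet{Ghosh17}. For a model that outputs class probabilities $p(x)$, its risk is $R(p)=\E[1-p(x)[y]]$. The following facts are standard. The second is the loss correction of \citet{Natarajan13} and \citet{Patrini17}.

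\begin{proposition}
\label{prop:easy}
Suppose that \eqref{eq:massart} holds and that $\fs$ has margin $\gamma>0$.
\begin{enumerate}
\item[(i)] The infimum of $R$ over linear softmax models is $R^\ast=\PP(y\neq\fs(x))$. Every model satisfies
\[
\PP\big(\arg\max\nolimits_j p(x)[j]\ne\fs(x)\big)\le 2\,(R(p)-R^\ast)/(1-2\lambda).
\]
\item[(ii)] Suppose that $\PP(y=j\mid x)=H_{\fs(x),j}$ for a known matrix $H$. Then $O\big(K/(\gamma\epsilon(1-2\lambda))^2\big)$ steps of stochastic gradient descent give a classifier whose expected disagreement with $\fs$ is at most $\epsilon$.
\end{enumerate}
\end{proposition}

Part (i) also applies to hard predictions. Minimizing the number of training errors therefore recovers $\fs$ up to disagreement $\epsilon$ from $\mathrm{poly}(d,K,1/\epsilon,1/(1-2\lambda))$ samples \citep[Chapter~29]{SSBD14}. Statistically, every $\lambda<1/2$ can be tolerated.

\subsection{Efficient Training with Two Classes}
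For $K=2$, the algorithm of \citet{DGT19} finds $\hat f$ with $\PP(\hat f(x)\neq y)\le\lambda+\epsilon$ in time $\mathrm{poly}(d,1/\gamma,1/\epsilon)$. Its output agrees with $\fs$ on at least a $1-2\lambda-\epsilon$ fraction of the inputs.

\begin{remark}[Reductions to Two Classes]
The usual reductions do not extend this result. One class against the rest is an intersection of halfspaces, so it is not a linear problem. Keeping only the samples labeled $i$ or $j$ destroys~\eqref{eq:massart}, because inside a third class every retained sample is an outlier.
\end{remark}

\section{Problem Statement}
\label{sec:prob}

A \emph{$(d,K,\gamma,\lambda)$-problem} is a distribution of $(x,y)$ that satisfies~\eqref{eq:massart} for some linear $\fs$ with margin $\gamma$. A \emph{trainer} is a randomized algorithm that receives these four parameters and independent samples, and returns a classifier $\hat f$. The form of $\hat f$ is unrestricted. The trainer \emph{runs in time $T$} if training, and each evaluation of $\hat f$, take time at most $T$. We count real arithmetic operations and draws from standard distributions at unit cost.

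\begin{definition}[Weak Success]
\label{def:success}
A trainer \emph{weakly succeeds} on a family of problems if, on each of them, with probability at least $1/2$ it returns $\hat f$ with
\[
\PP_x\big(\hat f(x)=\fs(x)\big)\ge2\lambda .
\]
\end{definition}

For small $\lambda$ this asks for far less than convergence to the outlier-free optimum. We ask whether it is possible in time $\mathrm{poly}(d,K,1/\gamma)$.

\section{From Rare Erasures to Bounded Outlier Rates}
\label{sec:amplify}

Hard binary instances have a small region on which the hidden classifier cannot read the label. Inside that region, \eqref{eq:massart} forces one label to have probability at most $\lambda$. In the known constructions this label is then rare overall, and a constant classifier has error about $\lambda$. We remove this obstacle by giving each class its own copy of the small region.

\begin{definition}[Marker]
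\label{def:marker}
A \emph{$(\delta,B)$-marker}, with $B\geq 1$, consists of two distributions $P,N$ and a set $\calM$ of \emph{marked} points such that
\begin{enumerate}
\item[C1:] $N(\calM)=0$;
\item[C2:] $P(\calM^c)\le\delta$;
\item[C3:] on $\calM^c$, $P$ has a density $\ell\le B$ with respect to $N$.
\end{enumerate}
We set $\ell=0$ on $\calM$.
\end{definition}

Thus a draw from $N$ is never marked. A draw from $P$ is marked, except for an erasure that has probability at most $\delta$.

Let $k=K-1$. Draw $y=0$ with probability $\lambda$, and otherwise draw $y$ uniformly from $\{1,\dots,k\}$. Given $y$, draw independent blocks $x=(x_1,\dots,x_k)$ with
\begin{equation}
\label{eq:blocks}
x_j\sim P\ \text{ if } j=y,\qquad x_j\sim N\ \text{ otherwise.}
\end{equation}
Let $\mu_y$ be the law of $x$ given $y$. Almost surely at most one block is marked. Let $\fs(x)$ be its index, and let $\fs(x)=0$ if there is none.

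\begin{lemma}[Amplification]
\label{lem:amplify}
Let $k\ge6B/\lambda^2$ and $\calG=\{x:\sum_j\ell(x_j)\le k\lambda^2/3\}$. Then:
\begin{enumerate}
\item[(i)] every label has probability at most $\lambda$, and $\PP(y\ne\fs(x))\le\delta$;
\item[(ii)] $\PP(y\ne\fs(x)\mid x)\le\frac\lambda3\,\PP(y=\fs(x)\mid x)$ for almost every $x\in\calG$;
\item[(iii)] $\mu_y(\calG^c)\le(17\delta/\lambda^2)^{k\lambda^2/(6B)}$ for every $y$.
\end{enumerate}
\end{lemma}

\begin{remark}[Role of the Number of Classes]
One block in its small region makes only one wrong label plausible, and that label has prior at most $1/k$. A violation of~\eqref{eq:massart} needs many such blocks at once. Its probability decays exponentially in $k$, while the dimension grows only linearly in $k$.
\end{remark}

\section{Generating Hard Training Sets}
\label{sec:algo}

We now need a marker whose marked set is a halfspace in a feature space, and whose two distributions cannot be told apart efficiently.

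\subsection{Continuous Learning with Errors}
In the problem $\mathrm{CLWE}_n$ \citep{Bruna21}, we receive independent pairs $(g,\theta)\in\R^n\times[0,1)$ with $g\sim\calN(0,I)$. In the \emph{planted} case,
\[
\theta=z(g)+e \bmod 1,\qquad z(g)=\sqrt n\,\ip{u}{g},\qquad e\sim\calN(0,n^{-6}),
\]
for a uniformly random unit vector $u$ shared by all pairs. In the \emph{null} case, $\theta$ is uniform and independent of $g$. An algorithm \emph{solves} $\mathrm{CLWE}_n$ if its acceptance probabilities in the two cases differ by at least $1/4$.

\subsection{Sampling the Marker}
Let $h=n^{-2}$, and let $J$ be an integer with $2\sqrt n\le J\le n/288$. Let $\varphi$ be the density of $\calN(0,I)$, and define
\[
\calS=\big\{x\in\R^n:\big|\|x\|^2-n\big|\le5\sqrt n\big\},\qquad
A=\big\{\theta\in[\tfrac13,\tfrac23]:\dist(\theta,J^{-1}\Z)\ge10h\big\}.
\]
Algorithm~\ref{alg:marker} samples $P$ and $N$ without knowing $u$.

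\begin{algorithm}[h]
\caption{Marker Sampling}
\label{alg:marker}
\begin{algorithmic}
\State \underline{Sample from $P$} (repeat until a point is returned):
\State \quad Draw a pair $(g,\theta)$. If $\theta\in A$ and $g\in\calS$, return $g$.
\vspace{2mm}
\State \underline{Sample from $N$} (repeat until a point is returned):
\State \quad Draw a pair $(g,\theta)$ and a uniform $r\in[J/(J+1),1]$. Set $x=g/r$.
\State \quad If $\dist(\theta,\Z)\le h$ and $x\in\calS$, return $x$ with probability $e^{-3}\varphi(x)/(r^n\varphi(rx))$.
\end{algorithmic}
\end{algorithm}

In the planted case, the random scale spreads $|z(x)|$ under $N$ over the intervals $[j,j+j/J]$. These intervals leave gaps near the origin and cover everything beyond $J$. We mark the gaps:
\[
\calI=\bigcup_{j=0}^{J-1}\big(j+j/J+6h,\ j+1-6h\big),\qquad \calM=\{x:|z(x)|\in\calI\}.
\]
The ingredients of this binary construction come from earlier work. \citet{DK22} use a polynomial feature map, \citet{Nasser22} vary the spacing of the hidden layers, and \citet{DKMR22} obtain such distributions by rejection sampling while removing points near the interval ends. We give a self-contained version with the properties that Lemma~\ref{lem:amplify} needs.

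\begin{lemma}
\label{lem:marker}
Let $n$ be large. In the planted case, fix $u$ and condition each noise term on $|e|\le h$. In both cases, each trial of Algorithm~\ref{alg:marker} returns a point with probability $\Omega(n^{-2})$. In the null case, $P=N$. In the planted case:
\begin{enumerate}
\item[(i)] $(P,N,\calM)$ is a $(\delta,30)$-marker with $\delta=20\exp(-J^2/(32n))$.
\item[(ii)] Let $D=\binom{n+4J}{4J}$. There are a map $\Phi$ from $\calS$ to the unit ball of $\R^D$ and a unit vector $v$ such that, almost surely under $P$ and $N$,
\[
\ip{v}{\Phi(x)}\ge D^{-2}\ \text{ if }x\in\calM,\qquad \ip{v}{\Phi(x)}\le-D^{-2}\ \text{ if }x\notin\calM .
\]
The map $\Phi$ does not depend on $u$ and is computable in time $\mathrm{poly}(D)$.
\end{enumerate}
\end{lemma}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Assumption on Lattice Problems}
We use the hardness of CLWE in one of two strengths.

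\begin{assumption}[Subexponential Hardness]
\label{as:subexp}
For every $c>0$, no algorithm solves $\mathrm{CLWE}_n$ for all large $n$ in time $2^{n^{1-c}}$.
\end{assumption}

\begin{assumption}[Exponential Hardness]
\label{as:exp}
For some $c_0\in(0,1)$, no algorithm solves $\mathrm{CLWE}_n$ for all large $n$ in time $2^{c_0n}$.
\end{assumption}

\citet{Bruna21} give a quantum reduction to CLWE, with these parameters, from approximating worst-case lattice problems within polynomial factors. The best known algorithms for those problems take time $2^{\Theta(n)}$. \citet{Gupte22} relate CLWE to ordinary LWE. Assumptions of the first kind also underlie the hardness results of \citet{DKMR22} and \citet{Tiegel23}.

\subsection{Breakdown of Every Efficient Trainer}

\begin{theorem}[Reduction]
\label{thm:main}
Let $n$ be larger than an absolute constant. Let $\lambda\in(0,1/2)$ and integers $J,K$ satisfy
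\[
8\sqrt{n\log(340/\lambda^2)}\le J\le \frac n{288},\qquad
1+12000\Big(\frac n{\lambda J}\Big)^2\le K\le 2^{n/10}.
\]
Set $d=(K-1)\binom{n+4J}{4J}$. If a trainer that runs in time $T\le2^n$ weakly succeeds on all $(d,K,d^{-2},\lambda)$-problems, then $\mathrm{CLWE}_n$ can be solved in time $T\cdot\mathrm{poly}(d)$.
\end{theorem}

\begin{corollary}[Breakdown Point Zero]
\label{cor:main}
Consider problems with margin $d^{-2}$, and fix $a\in(0,1)$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:subexp}, for every constant $\lambda$, no $\mathrm{poly}(d)$-time trainer weakly succeeds on all problems with $K\le(\log d)^a$.
\item[(ii)] Under Assumption~\ref{as:subexp}, no $\mathrm{poly}(d)$-time trainer weakly succeeds for $\lambda=\exp(-(\log d)^{1-a})$, even with $K=d^{o(1)}$.
\item[(iii)] Under Assumption~\ref{as:exp}, there are constants $c,C_0>0$ with the following property. For all constant $\lambda$ and $K$ with $\lambda\sqrt K\ge C_0$, no trainer that runs in time $d^{\,c\lambda\sqrt K/\log K}$ weakly succeeds for all large $d$.
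\end{enumerate}
\end{corollary}

\begin{remark}[The Fraction of Outliers]
Condition~\eqref{eq:massart} is monotone in $\lambda$. Part (i) therefore rules out every fixed positive accuracy at every fixed positive outlier rate. Part (ii) is close to the limit. When $\lambda$ is a sufficiently small inverse polynomial, a sample large enough for Proposition~\ref{prop:easy}(ii) with clean labels is likely to contain no outlier at all.
\end{remark}

\begin{remark}[Robust Loss Design]
By Proposition~\ref{prop:easy}(i), the mean absolute error already has the right optimum on our instances. The lower bound concerns reaching it, and it covers every kernel, reweighting rule and architecture. It also applies to the outlier-free cross-entropy, whose infimum is zero. A model with accuracy below $2\lambda$ has outlier-free cross-entropy at least $(1-2\lambda)\log2$.
\end{remark}

\subsection{Unconditional Bounds for Statistical Queries}
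A \emph{statistical query (SQ) trainer of complexity $T$} \citep{Kearns98} does not see samples. It adaptively chooses at most $T$ functions $\phi(x,y)\in[-1,1]$, and learns each $\E[\phi]$ up to an adversarial error $1/T$. Its computation is unrestricted. This model includes gradient descent on any loss with bounded per-sample gradients, when the averages have limited precision. It likewise includes the weight and parameter updates of \citet{Talak25}.

\begin{theorem}[Constant Number of Classes]
\label{thm:sq}
For every $\lambda\in(0,1/2)$ and $C>0$, there is a $K$ such that, for infinitely many $d$, no SQ trainer of complexity $d^C$ weakly succeeds on all $(d,K,d^{-1},\lambda)$-problems.
\end{theorem}

The sharper guarantee that holds for two classes fails as soon as a third is added.

\begin{theorem}[Three Classes]
\label{thm:three}
For every $\lambda\in(0,1/2)$ and $C>0$, there is an $\epsilon>0$ such that the following holds for all large $d$. No SQ trainer of complexity $d^C$ achieves $\PP(\hat f(x)\ne y)\le\lambda+\epsilon$ with probability at least $1/2$ on all $(d,3,d^{-1},\lambda)$-problems.
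\end{theorem}

\begin{remark}[Two Classes and Three]
Theorem~\ref{thm:three} uses a different construction. Three classes meet at a corner, and no nonzero polynomial has the sign pattern of a corner \citep{Minsky69}. By duality, the outliers can then cancel every low-degree correlation between input and label, while the best constant classifier still has error above $\lambda$.
\end{remark}

\section{Related Work}
\label{sec:lit}

\subsection{Robust Losses and Training Algorithms}
\citet{Ghosh17}, \citet{Zhang18} and \citet{Zhou23} design losses whose minimizers resist label noise. \citet{Song23} survey the area. \citet{Talak25} and \citet{Haddock26} analyze stochastic gradient methods that down-weight or discard samples with large loss, under curvature assumptions. Robust gradient estimation \citep{Prasad20,Sever19} and list decoding \citep{Charikar17} allow arbitrary outliers, with an error that scales with the spread of the inlier gradients. Such bounds do not control accuracy when the margin is small. Stronger guarantees are known for structured inputs, such as log-concave ones \citep{DKM26}.
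\emph{Our results show that, with many classes, efficient training needs an assumption beyond separability and a small pointwise outlier rate.}

\subsection{Learning with Massart Noise}
\citet{Chen20} and \citet{Chandrasekaran24} simplify and improve the algorithm of \citet{DGT19}. Improving substantially on error $\lambda$ is hard for SQ algorithms \citep{DK22,Nasser22} and under LWE \citep{DKMR22}. Those works are the source of the techniques in Section~\ref{sec:algo}. On their instances, error $\lambda+\epsilon$ remains easy. The results of \citet{Daniely16} and \citet{Tiegel23} exclude even weak learning, but their noise does not satisfy~\eqref{eq:massart}.

The closest multiclass result is by \citet{DMRT25}. They prove SQ lower bounds for known confusion matrices, both for optimal error with three classes and for weaker goals with more classes. Their hard matrices are singular, which requires some class to have at least half of its labels flipped. Proposition~\ref{prop:easy}(ii) shows that, with a margin, known confusion matrices cannot give hardness at a small flip rate.
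\emph{To our knowledge, ours are the first lower bounds that exclude error $\lambda+\epsilon$, or any larger error, for linear classifiers under Massart noise of arbitrarily small rate $\lambda$.}

\section{Conclusion}
\label{sec:conclude}
Multiclass linear classification with randomly placed outliers is statistically possible for every $\lambda<1/2$. Under a lattice assumption, its breakdown point for polynomial-time training is zero. These are worst-case results, and they are compatible with the success of robust losses on natural data.

One case remains open. For a fixed $K\ge3$, we exclude error $\lambda+\epsilon$ for efficient SQ trainers, but we do not exclude error $O(\lambda)$ in time $d^{C(K)}$. Our bounds show that the exponent $C(K)$ would have to grow with $K$.

\appendix

\section{Proof of Proposition~\ref{prop:easy}}

(i) Let $\eta_j(x)=\PP(y=j\mid x)$. By~\eqref{eq:massart}, $\eta_{\fs(x)}(x)-\eta_j(x)\ge1-2\lambda$ for $j\ne\fs(x)$. Hence
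\[
R(p)-R^\ast=\E\sum_jp(x)[j]\,\big(\eta_{\fs(x)}(x)-\eta_j(x)\big)\ge(1-2\lambda)\,\E\big[1-p(x)[\fs(x)]\big].
\]
If the most likely class is not $\fs(x)$, then $p(x)[\fs(x)]\le1/2$. This gives the inequality. The softmax models with weights $tw^\ast_j$ have risk tending to $R^\ast$ as $t\to\infty$.

(ii) The absolute row sums of $I-H$ are at most $2\lambda$, so those of $H^{-1}$ are at most $1/(1-2\lambda)$. Consider the convex hinge loss
\[
L(W;x,i)=\max_j\big(\one\{j\ne i\}+\ip{w_j-w_i}{x}\big).
\]
Given $x$, the vector $\sum_i(H^{-1})_{yi}\nabla L(W;x,i)$ has mean $\nabla L(W;x,\fs(x))$ and norm at most $\sqrt2/(1-2\lambda)$. The outlier-free hinge loss vanishes at $W^\ast/\gamma$, which has Frobenius norm at most $\sqrt K/\gamma$. It also bounds the disagreement with $\fs$. The standard bound for averaged stochastic gradient descent \citep[Chapter~14]{SSBD14} gives the claim. \qed

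\section{Proof of Lemma~\ref{lem:amplify}}

(i) We have $k\ge1/\lambda$, so $(1-\lambda)/k\le\lambda$. By C1, $y\neq\fs(x)$ only if $y\ne0$ and block $y$ is unmarked. By C2 this has probability at most $\delta$.

(ii) If block $j$ is marked, then $y=j$ almost surely, by C1. On the set where no block is marked, take densities with respect to $N^{\otimes k}$. The joint density of $(x,y)$ is $\lambda$ for $y=0$, and $(1-\lambda)\ell(x_j)/k$ for $y=j\geq1$. For such $x\in\calG$,
\[
\frac{\PP(y\ne0\mid x)}{\PP(y=0\mid x)}\le\frac1{\lambda k}\sum_j\ell(x_j)\le\frac\lambda3 .
\]

(iii) Let $t=k\lambda^2/(6B)\ge1$. Outside $\calG$ we have $\sum_j\ell(x_j)/B>2t$. Block $y$ contributes at most $1\le t$, so $X=\sum_{j\ne y}\ell(x_j)/B>t$. Under $\mu_y$, the terms of $X$ are independent, lie in $[0,1]$, and have mean $P(\calM^c)/B\le\delta/B$. Chernoff's bound gives
\[
\mu_y(X\ge t)\le(e\,\E X/t)^t\le(6e\delta/\lambda^2)^t ,
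\]
and $6e<17$. \qed

\section{Proof of Lemma~\ref{lem:marker}}

\paragraph{The two densities.}
We first check that the last step of Algorithm~\ref{alg:marker} uses a valid probability. Write $r=1-t$, so that $0\le t\le1/(2\sqrt n)$. For $x\in\calS$,
\begin{align*}
\log\frac{r^n\varphi(rx)}{\varphi(x)}&=n\log(1-t)+\Big(t-\frac{t^2}2\Big)\|x\|^2\\
&\ge-nt-nt^2+\Big(t-\frac{t^2}2\Big)(n-5\sqrt n)\ \ge\ -\frac32nt^2-5t\sqrt n\ \ge\ -3 .
\end{align*}

In the planted case, with $e$ conditioned on $|e|\le h$, define the even functions
\[
p(z)=\PP_e(z+e\in A+\Z),\qquad a(z)=\PP_e(\dist(z+e,\Z)\le h),\qquad b(z)=\E_r[a(rz)].
\]
The functions $p$ and $a$ have period one. Their means are $|A|\ge1/3-20h(J+1)\ge0.3$ and $2h$, respectively. The function $a$ vanishes unless $\dist(z,\Z)\le2h$.

Given $r$, the point $g/r$ has density $r^n\varphi(rx)$, and the acceptance probability cancels this factor. Hence $P$ and $N$ have densities
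\begin{equation}
\label{eq:densities}
\varphi(x)\one_\calS(x)\,p(z(x))/Z_P\qquad\text{and}\qquad\varphi(x)\one_\calS(x)\,b(z(x))/Z_N,
\end{equation}
where $Z_P$ and $Z_N$ are the normalizing constants. A trial succeeds with probability $Z_P$ or $e^{-3}Z_N$, respectively.

In the null case, \eqref{eq:densities} holds with the constants $p\equiv|A|$ and $a\equiv b\equiv2h$. Both $P$ and $N$ are then the Gaussian conditioned on $\calS$.

\paragraph{Normalizing constants.}
Let $x\sim\calN(0,I)$, and let $x_\perp$ be its component orthogonal to $u$. (In the null case, take any unit vector $u$.) By Chebyshev's inequality, $|\|x_\perp\|^2-(n-1)|\le4\sqrt n$ with probability at least $7/8$. This event is independent of $z(x)$. Together with $|z(x)|\le\sqrt n$, it implies $x\in\calS$. The density of $z(x)\sim\calN(0,n)$ is at least $0.24/\sqrt n$ on $[-\sqrt n,\sqrt n]$. So, for every $\psi\ge0$,
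\[
\int_\calS\varphi(x)\psi(z(x))\,dx\ge\frac{0.21}{\sqrt n}\int_{-\sqrt n}^{\sqrt n}\psi(z)\,dz .
\]
Counting full periods of $p(z)$ and of $a(rz)$ gives $Z_P\ge0.1$ and $Z_N\ge0.4h$. This proves the claim on success probabilities.

For an upper bound, fix $r$ and let $\rho$ be the density of $rz(x)$. It is unimodal, so $\sum_{j\in\Z}\rho(s+j)\le1+\max\rho\le3/2$ for all $s$. Hence $\E_x[a(rz(x))]\le3h$, and $Z_N\le3h$.

\paragraph{Conditions C1 and C2.}
By symmetry, consider only $z\ge0$. If $b(z)>0$, then $|rz-j|\le2h$ for some $r\in[J/(J+1),1]$ and some integer $j\ge0$. Therefore
\[
z\in[\,j-4h,\ j+j/J+4h\,].
\]
Every such interval is at distance at least $2h$ from $\calI\cup(-\calI)$. This proves C1.

If $p(z)>0$, then $z$ is within $h$ of $A+\Z$. Writing $j=\lfloor z\rfloor$, we get
\begin{equation}
\label{eq:psupport}
\tfrac13-h\le z-j\le\tfrac23+h,\qquad\dist(z,J^{-1}\Z)\ge9h .
\end{equation}
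If also $z\le J/4$, then $j/J\le1/4$, and so $z\in\calI$. Thus
\[
P(\calM^c)\le\frac{\PP(|\calN(0,n)|>J/4)}{Z_P}\le20\exp\Big(-\frac{J^2}{32n}\Big),
\]
which is C2.

\paragraph{Condition C3.}
Let $z\geq 0$ satisfy $p(z)>0$ and $z\notin\calI$, and let $j=\lfloor z\rfloor$. We claim that $z\le j+j/J-9h$. For $j\ge J$, this follows from the first part of~\eqref{eq:psupport}. For $j<J$, that part and $z\notin\calI$ give $z\le j+j/J+6h$. The second part of~\eqref{eq:psupport} then gives the claim.

As $r$ varies, $rz$ is uniform on $[zJ/(J+1),z]$. By the claim, the left end of this interval is at most $j-2h$. By~\eqref{eq:psupport}, its right end is at least $j+2h$. Let $s$ be its length. The integral of $a$ over the interval is at least $2h$, because it contains $[j-2h,j+2h]$. The integral is also at least $2h\lfloor s\rfloor$, by periodicity. Hence
\[
b(z)\ge2h\max\{1,\lfloor s\rfloor\}/s\ge h .
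\]
By~\eqref{eq:densities}, $\ell=(Z_N/Z_P)\,p/b\le(3h/0.1)/h=30$. This proves (i).

\paragraph{Features and margin.}
The set $\calI\cup(-\calI)$ consists of $2J$ open intervals with $m=4J$ distinct endpoints $c_1,\dots,c_m\in[-J,J]$. The polynomial $F(z)=-\prod_i(z-c_i)$ is positive exactly on this set.

Each endpoint is within $6h$ of $J^{-1}\Z$. By~\eqref{eq:psupport} and the proof of C1, $z(x)$ is almost surely at distance at least $2h$ from all endpoints, under both $P$ and $N$. Split the endpoints into four families of size $J$, according to their sign and whether they are left or right ends. Points in a family are at least one apart. Its $(i+1)$-th nearest point to $z(x)$ is therefore at distance at least $i/2$. For large $n$, using $J\ge2\sqrt n$,
\[
|F(z(x))|\ge\Big(\frac{2h\,(J-1)!}{2^{J-1}}\Big)^4\ge\Big(\frac{4h}{J}\Big(\frac J{2e}\Big)^J\Big)^4\ge\Big(\frac J6\Big)^{4J}=\Big(\frac m{24}\Big)^m .
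\]

Let $\tilde x=(x,\sqrt n)/\sqrt{3n}$, which has norm at most one on $\calS$. Let $\Phi(x)=\tilde x^{\otimes m}$, written in the standard orthonormal basis of symmetric tensors. That space has dimension $\binom{n+m}m=D$, and each coordinate of $\Phi$ is a scaled monomial.

We have $z(x)-c_i=\ip{v_i}{\tilde x}$ for $v_i=\sqrt{3n}\,(\sqrt n\,u,-c_i/\sqrt n)$, and $\|v_i\|\le3n$. Let $v'$ be the symmetrization of $-v_1\otimes\dots\otimes v_m$. Then $F(z(x))=\ip{v'}{\Phi(x)}$ and $\|v'\|\le(3n)^m$. With $v=v'/\|v'\|$ and $m\le n/72$,
\[
|\ip v{\Phi(x)}|\ge\Big(\frac m{72n}\Big)^m\ge\Big(\frac mn\Big)^{2m}\ge D^{-2}.
\]
This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{The test.}
Let $k=K-1$. Generate labeled examples by~\eqref{eq:blocks}, using Algorithm~\ref{alg:marker} with fresh CLWE pairs for every block. Present each input to the trainer as
\[
k^{-1/2}\big(\Phi(x_1),\dots,\Phi(x_k)\big)\in\R^d,
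\]
which lies in the unit ball. Run the trainer to obtain $\hat f$. Cut off training and each evaluation after time $T$, using the prediction $0$ by default. Then use $O(\lambda^{-2})$ fresh examples to estimate $\PP(\hat f=y)$ within $\lambda/4$, with probability at least $0.95$. Accept if the estimate exceeds $3\lambda/2$.

Since $\lambda^{-2}\le K$, the test uses at most $T+O(K)$ examples, and hence $O(2^{1.1n})$ blocks. We allow $O(n^3)$ trials per block, so that each block fails with probability at most $e^{-n}$. We reject if any block fails. The running time is $T\cdot\mathrm{poly}(d)$.

Each noise term exceeds $h$ in absolute value with probability at most $2e^{-n^2/2}$. Removing the cap on trials and conditioning every noise term on $|e|\le h$ therefore change the acceptance probability by $o(1)$. We make both changes in the analysis, so that Lemma~\ref{lem:marker} applies. Note also that $k\ge180/\lambda^2=6B/\lambda^2$ for $B=30$.

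\paragraph{Null case.}
Here $P=N$, so the input is independent of the label. Every label has probability at most $\lambda$. Hence $\PP(\hat f=y)\le\lambda$ for every $\hat f$, and the test accepts with probability at most $0.05+o(1)$.

\paragraph{Planted case.}
Fix $u$, and let $\calD$ be the law of an example. The lower bound on $J$ gives
\[
\frac{17\delta}{\lambda^2}=\frac{340}{\lambda^2}\exp\Big(-\frac{J^2}{32n}\Big)\le\exp\Big(-\frac{J^2}{64n}\Big).
\]
By Lemma~\ref{lem:amplify}(iii) and the lower bound on $K$,
\[
\PP(x\notin\calG)\le\exp\Big(-\frac{k\lambda^2J^2}{11520\,n}\Big)\le e^{-n}.
\]
Let $\calD'$ be obtained from $\calD$ by resetting $y=\fs(x)$ when $x\notin\calG$. The two laws are within $e^{-n}$ in total variation. Replacing $\calD$ by $\calD'$ therefore changes the acceptance probability by $o(1)$.

We check that $\calD'$ is a $(d,K,d^{-2},\lambda)$-problem. Let $w^\ast_0=0$. For $j\ge1$, let $w^\ast_j$ equal $v$ on block $j$ and zero elsewhere. By Lemma~\ref{lem:marker}(ii), the score of class $j\geq1$ is at least $D^{-2}/\sqrt k$ if block $j$ is marked, and at most $-D^{-2}/\sqrt k$ otherwise. These weights thus compute $\fs$ with margin at least $D^{-2}/\sqrt k\ge d^{-2}$. By Lemma~\ref{lem:amplify}(ii) and the resetting, \eqref{eq:massart} holds conditionally on the blocks. It then also holds conditionally on their features.

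With probability at least $1/2$, the trainer returns $\hat f$ with $\PP(\hat f=\fs)\ge2\lambda$. By Lemma~\ref{lem:amplify}(i), $\PP(y\ne\fs)\le\delta\le\lambda^2/17$, so $\PP(\hat f=y)\ge1.9\lambda$. The test accepts with probability at least $0.475-o(1)$. The two acceptance probabilities differ by more than $1/4$. \qed

\section{Proof of Corollary~\ref{cor:main}}

In Theorem~\ref{thm:main}, $\log d=\log(K-1)+\Theta(J\log(n/J))$. Each choice below satisfies the hypotheses of the theorem for all large $n$.

(i) Choose $c\in(0,1/2)$ with $2c<a(1-c)$. Take $J=\lceil n^{1-c}\rceil$ and the smallest admissible $K$. Then $K=O(n^{2c})$ and $\log d=\Theta(n^{1-c}\log n)$, so $K\le(\log d)^a$. A polynomial-time trainer would solve $\mathrm{CLWE}_n$ in time $\mathrm{poly}(d)\le2^{n^{1-c/2}}$.

(ii) Use the rate $\lambda_0=\exp(-n^{1-a})$, with $J=\lceil12n^{1-a/2}\rceil$ and the smallest admissible $K$. Then $\log K=O(n^{1-a})$ and $\log d=\Theta(n^{1-a/2}\log n)$. Hence $K=d^{o(1)}$. Since $\log d\le n$, we also have $\lambda_0\le\exp(-(\log d)^{1-a})$. A trainer that weakly succeeds at the latter rate also does so at rate $\lambda_0$. In polynomial time, it would solve $\mathrm{CLWE}_n$ in time at most $2^{n^{1-a/3}}$.

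(iii) Let $\beta=111/(\lambda\sqrt K)$ and $J=\lceil\beta n\rceil$. For large $C_0$, we have $J\le n/288$ and
\[
1+12000\Big(\frac n{\lambda J}\Big)^2\le1+\frac{12000}{111^2}K\le K .
\]
Moreover $\log d=O(n\beta\log(1/\beta))$. If $C_0$ is large enough, the factor $\mathrm{poly}(d)$ in Theorem~\ref{thm:main} is at most $2^{c_0n/2}$. Since $\log(1/\beta)\le\log K$, we also have $d^{\,c\lambda\sqrt K/\log K}\le2^{c_0n/2}$ for a small constant $c$. Such a trainer would contradict Assumption~\ref{as:exp}. \qed

\section{Preliminary Lemmas for Statistical Queries}

For $S\subseteq[R]$, let $\chi_S(x)=\prod_{i\in S}x_i$. Fix $M\ge1$. The \emph{moment vector} of a signed measure $\nu$ on $\{\pm1\}^R$ is $\hat\nu=(\int\chi_S\,d\nu)_{|S|\le M}$. Let $e_\emptyset$ be the moment vector of the uniform distribution. A distribution with this moment vector is \emph{$M$-wise uniform}.

Let $Q$ be a distribution of $(x,y)$ with $x\in\{\pm1\}^R$. For an injection $\iota:[R]\to[n]$, let $Q_\iota$ place $x$ in the coordinates $\iota(1),\dots,\iota(R)$ of $\{\pm1\}^n$, and fill the other coordinates with independent uniform signs. The first lemma is a standard Fourier argument \citep[cf.][]{Blum94}.

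\begin{lemma}
\label{lem:hide}
Fix $Q$, with label probabilities $\pi_y$, such that $x$ is $M$-wise uniform given each label. Let $n$ be large. For every SQ trainer of complexity $n^{M/3}$, there are an injection $\iota$ and valid answers for $Q_\iota$ such that, with probability at least $0.9$, its output satisfies
\[
Q_\iota(\hat f(x)=y)\le\max_y\pi_y+n^{-M/3}.
\]
\end{lemma}

\begin{proof}
Let $\bar Q$ have uniform $x\in\{\pm1\}^n$ and an independent label with law $\pi$. For a query $\phi$, let $\hat\phi_y$ denote the Fourier coefficients of $\phi(\cdot,y)$. Then
\[
\E_{Q_\iota}\phi-\E_{\bar Q}\phi=\sum_y\pi_y\sum_{S\subseteq[R],\,|S|>M}\E_Q[\chi_S\mid y]\ \hat\phi_y(\iota(S)).
\]
For uniformly random $\iota$, Parseval's identity gives $\E_\iota[\hat\phi_y(\iota(S))^2]\le1/\binom n{|S|}$. By the Cauchy--Schwarz inequality, the mean square of the difference is at most $4^R/\binom n{M+1}$ for $n\ge2R$.

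Fix the trainer's randomness, and run it with the exact answers for $\bar Q$. Append the query $\one\{\hat f(x)=y\}$. These queries do not depend on $\iota$. By Markov's inequality and a union bound, the probability that one of them has a difference above $n^{-M/3}$ is at most
\[
(n^{M/3}+1)\,n^{2M/3}\,4^R\Big/\binom n{M+1}=O(1/n).
\]
By averaging, the same bound holds for some fixed $\iota$, over the trainer's randomness. For this $\iota$, answer according to $\bar Q$ whenever that is valid, and exactly otherwise. The claim follows because $\bar Q(\hat f(x)=y)\le\max_y\pi_y$.
\end{proof}

\begin{lemma}
\label{lem:repair}
Let $\mu$ be $2M$-wise uniform on $\{\pm1\}^R$, and suppose that $(R+1)^M\mu(\calG^c)\le1/3$. There is a linear map $\Lambda$ from moment vectors to signed measures on $\calG$ such that $\Lambda(v)$ has moment vector $v$, and
\[
\tfrac12\,\one_\calG\,\mu\le\Lambda(e_\emptyset)\le\tfrac32\,\one_\calG\,\mu .
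\]
\end{lemma}

\begin{proof}
Let $\Gamma_{S,S'}=\E_\mu[\one_\calG\chi_S\chi_{S'}]$ for $|S|,|S'|\le M$. This matrix has at most $(R+1)^M$ rows. Every entry of $\Gamma-I$ is at most $\mu(\calG^c)$ in absolute value. Hence $\|\Gamma-I\|_{1\to1}\le1/3$ and $\|\Gamma^{-1}-I\|_{1\to1}\le1/2$. Set
\[
\Lambda(v)=\Big(\sum_S(\Gamma^{-1}v)_S\,\chi_S\Big)\one_\calG\,\mu .
\]
Its moment vector is $v$. For $v=e_\emptyset$, the sum in parentheses is within $1/2$ of one.
\end{proof}

\section{Proof of Theorem~\ref{thm:sq}}

\paragraph{A marker on the cube.}
As in \citet{Daniely16}, we use that parity is determined by a low-degree polynomial on typical inputs. Choose $t\geq1$ with $4e^{-2t^2}\le\lambda^2/34$. Let $r$ be a multiple of four, and let $M=r/4$. For $x\in\{\pm1\}^r$, let $|x|$ count the entries equal to $-1$, and let $\chi(x)=(-1)^{|x|}$. Let $Z$ be the set of even integers within $t\sqrt r$ of $r/2$, and define
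\[
\calM=\{x:|x|\in Z\},\qquad F(x)=\prod_{j\in Z}(|x|-j)^2 .
\]
Then $F=0$ on $\calM$ and $F\ge1$ elsewhere. Its degree is at most $m=2|Z|=O(t\sqrt r)$. Fix $r$ so large that $M\ge3(C+1)m$.

Let $P$ and $N$ have the following densities with respect to the uniform distribution:
\[
1+\chi\qquad\text{and}\qquad1-\chi+\chi F/\max F .
\]
Both are nonnegative. The Fourier coefficients of $\chi F$ vanish below degree $r-m>2M$. Hence $P$ and $N$ are $2M$-wise uniform probability distributions.

When $|x|$ is even, the density of $N$ is $F/\max F$. When $|x|$ is odd, the density of $P$ is zero. This gives C1, and C3 with $B=2\max F$. Hoeffding's inequality gives C2 with $\delta=4e^{-2t^2}$.

\paragraph{The problem.}
Apply~\eqref{eq:blocks}, with $R=rk$. Every $\mu_y$ is $2M$-wise uniform. By Lemma~\ref{lem:amplify}(iii), $\mu_y(\calG^c)\le2^{-k\lambda^2/(6B)}$ for $k\ge6B/\lambda^2$. Fix $k$ so large that this bound is at most $(rk+1)^{-M}/3$, and let $K=k+1$.

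Lemma~\ref{lem:repair} gives $M$-wise uniform distributions $\mu'_y$ between $\frac12\one_\calG\mu_y$ and $\frac32\one_\calG\mu_y$. Let $Q$ have these conditional laws and the same label probabilities as before. It is supported on $\calG$, and the posterior odds of a wrong label increase by a factor of at most three. By Lemma~\ref{lem:amplify}(ii), $Q$ satisfies~\eqref{eq:massart}.

The classifier $\fs$ is computed, with a score gap of at least one, by the scores $0$ for class $0$ and $1-2F(x_j)$ for class $j$. Under $Q_\iota$, these are linear functions of the unit vector $(x,1)^{\otimes m}/\sqrt d$, where $d=(n+1)^m$. Their coefficient vectors have norm $O(\sqrt d)$, with a constant independent of $n$. The margin is thus $\Omega(d^{-1/2})$, which is at least $d^{-1}$ for large $n$.

A query on the features is also a query on $x$, and $d^C\le n^{M/3}$ for large $n$. By Lemma~\ref{lem:hide}, for some $\iota$ the trainer's output has $\PP(\hat f=y)\le\lambda+o(1)$ with probability at least $0.9$. By~\eqref{eq:massart}, $\PP(\hat f=y)\ge(1-\lambda)\PP(\hat f=\fs)$. Since $\lambda<1/2$, we get $\PP(\hat f=\fs)<2\lambda$ for large $n$. \qed

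\section{Proof of Theorem~\ref{thm:three}}

Fix an integer $M\ge3(C+1)$, and let $r$ be a large multiple of four. Write $x=(x_1,x_2)\in\{\pm1\}^r\times\{\pm1\}^r$ and $a_i=|x_i|-3r/4-1/2$, where $|x_i|$ again counts the entries equal to $-1$. Let $\fs$ have the scores
\[
s_0=0,\qquad s_1=a_1,\qquad s_2=a_2+1/4 .
\]
These are affine in $x$, and any two of them differ by at least $1/4$. Let
\[
U=\{\fs\ne0\}=\{a_1>0\}\cup\{a_2>0\}.
\]

\paragraph{A signed measure.}
We claim that, for all large $r$, there is a signed measure $\nu$ with
\begin{equation}
\label{eq:nu}
\nu\ge0\text{ on }U,\qquad\nu\le0\text{ on }U^c,\qquad\hat\nu=e_\emptyset .
\end{equation}
The argument follows \citet{Minsky69}. If there is no such $\nu$, Farkas' lemma gives a polynomial of degree at most $M$ that is nonnegative on $U$, nonpositive on $U^c$, and has negative mean under the uniform distribution. Average it over permutations of the coordinates of $x_1$ and of $x_2$. The result is a nonzero polynomial of degree at most $M$ in $(t_1,t_2)=(a_1/r,a_2/r)$, with the same sign conditions.

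The possible values of $(t_1,t_2)$ form a grid of spacing $1/r$ that covers $[-1/5,1/5]^2$. Suppose that such polynomials exist for infinitely many $r$. Normalize their coefficient vectors and pass to a convergent subsequence. The limit $q\ne0$ is nonpositive on the negative quadrant of this square, and nonnegative on the other three quadrants.

Write $q=t_1^{\,j}\,\tilde q$ with $\tilde q(0,\cdot)\not\equiv0$. Choose $t_2\in(0,1/5)$ with $\tilde q(0,t_2)\ne0$. Then $q$ does not change sign at $t_1=0$, so $j$ is even. Now choose $t_2\in(-1/5,0)$ with $\tilde q(0,t_2)\ne0$. Then $q$ changes sign at $t_1=0$, so $j$ is odd. This contradiction proves the claim.

\paragraph{The problem.}
By Hoeffding's inequality, $U$ has uniform measure at most $2e^{-r/8}$. Fix $r$ so large that~\eqref{eq:nu} holds and Lemma~\ref{lem:repair} applies to the uniform distribution with $\calG=U^c$. For $\epsilon>0$ and $j=1,2$, define
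\[
\nu_j=\frac{2\epsilon}{1-\lambda}\,\one\{\fs=j\}\,\nu,\qquad
Q_j=\nu_j+\Lambda\Big(\frac{\lambda+2\epsilon}2\,e_\emptyset-\hat\nu_j\Big),
\]
and set
\[
Q_0=\frac{(1-\lambda)(Q_1+Q_2)-2\epsilon\nu}{\lambda}.
\]
The measure $\Lambda(e_\emptyset)$ is strictly positive on the finite set $U^c$, and $\hat\nu_j=O(\epsilon)$. We can therefore fix $\epsilon>0$ so small that $Q_1,Q_2\ge0$ and $\lambda+2\epsilon<1/2$.

On $U$, only the measure $Q_{\fs(x)}$ can be nonzero at $x$. On $U^c$ we have $\nu\le0$, so
\begin{equation}
\label{eq:odds}
\lambda Q_0\ge(1-\lambda)(Q_1+Q_2)\ge0 .
\end{equation}
The moment vectors are
\[
\hat Q_1=\hat Q_2=\frac{\lambda+2\epsilon}2\,e_\emptyset,\qquad
\hat Q_0=\frac{(1-\lambda)(\lambda+2\epsilon)-2\epsilon}{\lambda}\,e_\emptyset=(1-\lambda-2\epsilon)\,e_\emptyset .
\]
Hence $Q(x,y)=Q_y(x)$ is a probability distribution under which $x$ is $M$-wise uniform given each label. It has no wrong labels on $U$, and by~\eqref{eq:odds} it satisfies~\eqref{eq:massart} on $U^c$. Its most likely label has probability $1-\lambda-2\epsilon$.

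Under $Q_\iota$, use the features $(x,1)/\sqrt d$ with $d=n+1$. For large $n$, the margin is $\Omega(d^{-1/2})\ge d^{-1}$ and $d^C\le n^{M/3}$. By Lemma~\ref{lem:hide}, for some $\iota$ the trainer's error is at least $\lambda+2\epsilon-o(1)>\lambda+\epsilon$, with probability at least $0.9$. \qed

\end{document}
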